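\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Bs}{B^{\star}}
\newcommand{\Ts}{T^{\star}}
\newcommand{\Fs}{F^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\He}{\mathrm{He}_4}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Learning One-hidden-layer Neural Networks\\ with an Asymmetric Landscape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ge, Lee and Ma learn a network with $d$ orthonormal neurons by minimizing a quartic objective that has no spurious local minima. Like the network, their objective is invariant under permutations of the neurons. We ask whether it should be. We first show that every invariant quartic objective has a useless critical point whose negative curvature is only $O(1/d)$. An error of spectral norm $8/d$ in the moment tensor turns this point into a local minimum.

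We then design a quartic objective $F$, with no additional variables, that weights different pairs of neurons differently. It has three properties.
\begin{enumerate}
\item Its local minima are exactly the signed permutations of the true weights.
\item Every other critical point has negative curvature $\Omega(1/\log d)$.
\item Under any tensor error of spectral norm at most $c\eps/\log d$, every approximate local minimum has relative Frobenius error at most $\eps$.
\end{enumerate}
Thus local search from an arbitrary start tolerates, up to one logarithm, the error level known for sum-of-squares algorithms. All local minima of the empirical objective are accurate with $\widetilde O(d^3)$ samples. After whitening, $\widetilde O(md+m^3)$ samples suffice for $m\le d$ well-conditioned neurons. For independent component analysis, $\widetilde O(d^2)$ samples suffice.
\end{abstract}

\section{Introduction}

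When a natural training loss has bad local minima, one can replace it by a loss built to have none. Ge, Lee and Ma~\cite{GLM} carried this out for one-hidden-layer networks with Gaussian inputs. They identify permutation symmetry as a main difficulty. Reordering the neurons does not change the network, so they look for a good landscape among the objectives that share this invariance.

Should the objective share it? We may want every ordering of the true neurons to be a minimizer, but this does not require the objective to be symmetric anywhere else. We show that the choice has a large effect. Among quartic objectives whose minimizers are the signed permutations of the true weights,

\smallskip
\noindent [a] the invariant ones have saddle curvature and error tolerance $O(1/d)$;

\smallskip
\noindent [b] a non-invariant one has saddle curvature and error tolerance $\Omega(1/\log d)$.

\subsection{Setup and known issues with invariant objectives}

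The input is $x\sim N(0,I_d)$ and the label is
\[
y=\sum_{i=1}^m a_i\,\sigma(\inner{b_i^\star,x})+\xi .
\]
The rows $b_i^\star$ of $\Bs$ are unit vectors, the weights satisfy $1/\kappa\le a_i\le1$, and the noise $\xi$ is centered and independent of $x$. We assume that the fourth normalized Hermite coefficient $\hat\sigma_4$ is nonzero, as it is for ReLU. Unless stated otherwise, $m=d\ge2$ and $\Bs$ is orthogonal. This is the setting of the main theorem of~\cite{GLM}, and as there we think of $\kappa$ as a constant.

Let $\He(x)$ be the symmetric tensor with quartic form $v\mapsto\inner{v,x}^4-6\norm v^2\inner{v,x}^2+3\norm v^4$. Orthogonality of Hermite polynomials~\cite[Section 4.1]{GLM} gives
\begin{equation}\label{eq:T}
\Ts:=\sum_i a_i\,(b_i^\star)^{\otimes4}=\frac{\E[y\,\He(x)]}{\sqrt{24}\,\hat\sigma_4}.
\end{equation}
Any objective that is affine in $\Ts$ is therefore the expectation of a loss on one example. On matrices $B$ with unit rows $b_j$, the objective of~\cite[Section 3.2]{GLM} is
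\begin{equation}\label{eq:old}
\sum_i a_i\sum_{j\ne k}\inner{b_i^\star,b_j}^2\inner{b_i^\star,b_k}^2-\mu\sum_{i,j}a_i\inner{b_i^\star,b_j}^4 .
\end{equation}
The negative curvature guaranteed by~\cite[Theorem 2.3]{GLM} is of order $1/d$, and the sample bound there is an unspecified polynomial. Nearly flat saddles matter because a small estimation or modeling error can turn them into traps.

\subsection{Our contributions}

We show that the $1/d$ cannot be improved by any invariant quartic objective (Theorem~\ref{thm:lower}). We then insert fixed weights $w_{jk}\in[1/4,1]$ into the first sum of~\eqref{eq:old} and add a small orthogonality penalty. Our main result (Theorem~\ref{thm:main}) is a global error bound for the new objective under adversarial perturbations of $\Ts$. The sample bounds (Theorems~\ref{thm:sample} and~\ref{thm:general}) follow by matrix concentration.

Our guarantees under noise are in Frobenius norm, so they allow a small fraction of the rows to be inaccurate. We also keep the unit-norm constraints on the rows, which \cite{GLM} replace by a penalty.

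\subsection{Related work}

Objective~\eqref{eq:old} descends from the tensor decomposition objective of Ge, Huang, Jin and Yuan~\cite{GHJY}. Gao et al.~\cite{GMOV} extend landscape design to other input distributions. Jin~\cite{Jin} proves that the entrywise $\ell_4$ norm has no spurious local maxima on the orthogonal group. All these objectives are permutation invariant.

Errors of constant spectral norm can be handled by sum-of-squares~\cite{MSS}. Schramm and Steurer~\cite{SS} use spectral projections and random contractions to recover $99\%$ of the components under such errors, and all of them under inverse polylogarithmic errors. We do not improve on the tolerance of these algorithms. To our knowledge, ours is the first global landscape guarantee that comes within a logarithm of it.

For gradient methods in the fourth-order case, Oko et al.~\cite{OSSW} learn $m$ nearly orthogonal neurons from $\widetilde O(md^3)$ samples. Ren and Lee~\cite{RL} also use the second Hermite coefficient, and learn $m$ orthonormal neurons from $\widetilde O(dm^3)$ samples. Both follow SGD from a random start and recover every direction. Our bound $\widetilde O(md+m^3)$ is for the average error and applies to all approximate local minima. Smoothing reduces the sample size for a single neuron~\cite{DNGL}, but it draws on the partial trace of the tensor, which is a multiple of the identity when $m=d$ and the $a_i$ are equal. For independent component analysis, Auddy and Yuan~\cite{AY} reach about $d^2$ samples by designing an initialization that avoids bad local optima. They also give a low-degree lower bound of this order for the worst component's error.

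Unequal weights are a classical way to remove the rotational symmetry of eigenvector problems~\cite{Bro}. Weights on pairs of components appear in topographic ICA~\cite{HHI}, where they model dependent sources. Our proof combines the gradient and Hessian in a single inequality, as in~\cite{GJZ}, and averages over random tangent directions, as in~\cite{MMMO}.

\subsection{Notations}

We view a symmetric $4$-tensor as a bilinear form $T(X,Y)=\sum T_{ijkl}X_{ij}Y_{kl}$ on symmetric matrices. Its operator norm $\norm T$ is the spectral norm of its $d^2\times d^2$ unfolding. In particular $\norm{\Ts}\le1$.

Let $\cM$ be the manifold of $d\times d$ matrices with unit rows, and put $M_j=b_jb_j^\top$. We write $\grad$ and $\Hess$ for the Riemannian gradient and Hessian on $\cM$. Let $\dist(B)=\min_\Pi\norm{B-\Pi\Bs}_F$, where $\Pi$ ranges over signed permutation matrices. We write $D_\lambda$ for the diagonal matrix of a vector $\lambda$, identify sets with their indicator vectors, and put $\lambda(A)=\sum_{j\in A}\lambda_j$. The entrywise product is $\circ$. The letters $c,C$ denote positive constants, which are universal unless stated otherwise.

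\section{Main Results}

\subsection{The cost of invariance}

Call a family of functions $L_T:\cM\to\R$ a \emph{quartic design} if it is affine in the tensor $T$, is a polynomial of degree at most four in $B$, and is unchanged when the same orthogonal map is applied to $T$ and to all the rows of $B$. Call it \emph{invariant} if it is also unchanged by permuting or negating rows. Objective~\eqref{eq:old} is an invariant quartic design, with or without an orthogonality penalty.

\begin{theorem}\label{thm:lower}
Let $d\ge8$ be a power of two, $\Bs=I$ and $a_i=1$. Let $K$ be an orthogonal matrix with entries $\pm d^{-1/2}$, so that $\dist(K)\ge\sqrt d$. Let $L_T$ be an invariant quartic design such that $I$ is a global minimum of $L=L_{\Ts}$. Then:
\begin{enumerate}
\item $K$ is a critical point of $L$, and $\lambda_{\min}(\Hess L(K))\ge-\frac4d\norm{\Hess L(I)}$.
\item $K$ is a local minimum of $L_T$ for some $T$ with $\norm{T-\Ts}\le8/d$.
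\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\subsection{Landscape design without invariance}

Fix sets $A_1,\dots,A_r\subseteq[d]$, which we call \emph{cuts}. Let $w_{jk}$ be the fraction of cuts that contain exactly one of $j$ and $k$. Thus $w_{jj}=0$. We require
\begin{equation}\label{eq:cuts}
w_{jk}\ge1/4\qquad\text{for all }j\ne k .
\end{equation}
For independent uniformly random cuts, a given pair violates this with probability at most $e^{-r/8}$, by Hoeffding's inequality. So we can and do take $r=\lceil24\ln d\rceil$. The cuts do not depend on the data. Our objective is
\begin{equation}\label{eq:F}
F_T(B)=\sum_{j,k}w_{jk}\,T(M_j,M_k)-\mu\sum_jT(M_j,M_j)+\gamma\norm{BB^\top-I}_F^2 .
\end{equation}
It is a quartic design and is unchanged by negating rows. The only symmetry given up is the permutation of rows. Write $\Fs=F_{\Ts}$.

\begin{theorem}\label{thm:main}
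There are universal constants $c_1,c_2>0$ such that the following holds with
\[
\mu=\frac1{64\kappa},\qquad\gamma=\frac{c_1}{\kappa^6r},\qquad\tau=c_2\gamma=\Theta\Big(\frac1{\kappa^6\log d}\Big).
\]
\begin{enumerate}
\item The local minima of $\Fs$ are exactly the matrices $\Pi\Bs$. They are all global, and the Hessian at each has its eigenvalues in $[1/\kappa,5]$.
\item Every other critical point $B$ satisfies $\lambda_{\min}(\Hess\Fs(B))<-\tau$.
\item Let $T$ be any symmetric tensor with $\norm{T-\Ts}\le\tau$. Then every $B\in\cM$ with $\lambda_{\min}(\Hess F_T(B))\ge-\tau$ satisfies
\[
\dist(B)\le\frac{\norm{\grad F_T(B)}_F+\sqrt d\,\norm{T-\Ts}}{\tau}.
\]
\end{enumerate}
\end{theorem}

The Hessian bound in item 1 puts item 2 on the same scale as Theorem~\ref{thm:lower}. The noise term in item 3 is optimal up to the factor $1/\tau$. Indeed, rotating the true neurons by a small angle $t$ in $\lfloor d/2\rfloor$ orthogonal planes changes $\Ts$ by at most $4t$ and moves $\Bs$ by $\Theta(t\sqrt d)$.

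Riemannian trust regions~\cite{BAC} and perturbed gradient descent~\cite{CB} find points with small gradient and nearly positive semidefinite Hessian from any start, in polynomially many steps. Item 3 applies to their output.

\paragraph{Finite sample complexity.}
Assume that $\sigma$ is Lipschitz and $\xi$ is sub-Gaussian. In the sample bounds, constants may depend on $\kappa$, $\sigma$ and the sub-Gaussian norms. Given independent examples $(x_t,y_t)$ for $0\le t\le N$, put
\begin{equation}\label{eq:That}
\widehat T=\frac1{\sqrt{24}\,\hat\sigma_4N}\sum_{t=1}^N(y_t-y_0)\,\He(x_t).
\end{equation}

\begin{theorem}\label{thm:sample}
Let $\eps\in(0,1)$ and $N\ge Cd^3\log^3d/\eps^2$. With probability at least $0.99$, every $B\in\cM$ with
\[
\norm{\grad F_{\widehat T}(B)}_F\le\eps\tau\sqrt d/2\qquad\text{and}\qquad\lambda_{\min}(\Hess F_{\widehat T}(B))\ge-\tau
\]
satisfies $\dist(B)\le\eps\sqrt d$.

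Suppose instead that we observe unlabeled vectors $x=\sum_iz_ib_i^\star$. Here the $z_i$ are independent and sub-Gaussian, with mean zero, variance one and $\E z_i^4-3=a_i$. Then the same conclusion holds for $\widehat T=\frac1N\sum_{t=1}^N\He(x_t)$ once $N\ge Cd^2\log^3d/\eps^2$.
\end{theorem}

The proof is in Appendix~\ref{app:sample}. Appendix~\ref{app:general} treats non-orthogonal weights and $m<d$.

\section{Overview: Design and Analysis}

\subsection{Why do cuts create curvature?}

Put $p_{ji}=\inner{b_j,b_i^\star}^2$, so that each row $p_j$ is a probability vector. Then $\Fs=P-\mu R+\gamma S$, where
\[
P=\sum_ia_i\sum_{j,k}w_{jk}\,p_{ji}p_{ki},\qquad R=\sum_{i,j}a_ip_{ji}^2,\qquad S=\sum_{j\ne k}\inner{M_j,M_k}=\norm{B^\top B-I}_F^2 .
\]
The term $P$ charges two rows for putting mass on the same column.

Take $a_i=1$ and consider the point $K$, where every $p_{ji}$ equals $1/d$. Let $\chi$ and $s$ be balanced sign vectors. The direction $D_\chi KD_s$ shifts half of the rows toward half of the columns, and the other rows toward the other columns. The curvature of $P$ in this direction is $8\chi^\top w\chi/d^2$. For the uniform weights of~\eqref{eq:old}, this equals $-8/d$. If $\chi$ describes one of our $r$ cuts, it is at most $-4/r$. An invariant objective spreads its curvature over all the ways of splitting the rows. Logarithmically many splits already separate every pair, and we concentrate the curvature on those.

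\subsection{Why do no new local minima appear?}

At an arbitrary $B$ we combine three random perturbations. The first changes the signs of entries. It decreases $-\mu R$ when entries have intermediate size, and it controls $S$. The second sends every row toward a column of its own. It decreases $P$ unless the unclaimed columns already carry much mass. If that mass consists of small entries, the third perturbation splits it along a cut. A weighted sum of the three gains a multiple of $\dist(B)^2+S$.

The penalty $S$ is there for robustness. Nearly parallel rows would amplify the error in $T$, and $S$ measures this amplification.

\section{Analytic Formula for Random Perturbations}

A \emph{test} at $B$ is a bounded random pair $(H,V)$ of tangent vectors, that is, matrices with rows $h_j,v_j\perp b_j$. It acts on a function $f$ by
\[
\cL f=\E\Big[\tfrac12\inner{H,\Hess f(B)H}+\inner{\grad f(B),V}\Big].
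\]
Its \emph{velocity} and \emph{drift} are the tuples of matrices
\[
\dot M_j=b_jh_j^\top+h_jb_j^\top,\qquad\bar M_j=\E\big[h_jh_j^\top-\norm{h_j}^2M_j+b_jv_j^\top+v_jb_j^\top\big].
\]

\begin{lemma}\label{lem:formula}
Let $f(B)=Q(M,M)$, where $Q(X,X')=\sum_{j,k}Q_{jk}(X_j,X'_k)$ is a symmetric bilinear form on tuples of symmetric matrices. Then
\[
\cL f=2Q(M,\bar M)+\E\,Q(\dot M,\dot M).
\]
\end{lemma}

\begin{proof}
Along the geodesic with initial velocity $H$, row $j$ is $b_j+th_j-\frac{t^2}2\norm{h_j}^2b_j+O(t^3)$. Hence $M_j(t)=M_j+t\dot M_j+t^2(h_jh_j^\top-\norm{h_j}^2M_j)+O(t^3)$. Add the coefficient of $t^2$ in $f$ along $H$ to the coefficient of $t$ along $V$, and take expectations.
\end{proof}

A test can imitate replacing the rows by distant unit vectors.

\begin{lemma}\label{lem:replace}
Let $b'_j=c_jb_j+g_j$ be random unit vectors, with $g_j\perp b_j$. Set $v_j=c_jg_j$ and $h_j=\pm g_j$, using fresh independent uniform signs. For this \emph{replacement test},
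\[
\bar M_j=\E[b'_jb_j'^\top]-M_j,\qquad\E\,Q(\dot M,\dot M)=\sum_j\E\,Q_{jj}(\dot M_j,\dot M_j).
\]
\end{lemma}

\begin{proof}
For the first identity, expand $b'_jb_j'^\top$ and use $c_j^2=1-\norm{g_j}^2$. For the second, the signs cancel the terms with $j\ne k$.
\end{proof}

The functions $P$ and $S$ have $Q_{jj}=0$, so a replacement test acts on them through its drift alone.

\section{Landscape of the Objective $F$}

In this section we prove Theorem~\ref{thm:main}. Fix $B\in\cM$ and use the true neurons as coordinates, so that $p_{ji}=B_{ji}^2$.

Call an entry \emph{heavy} if $p_{ji}\ge3/4$. Let $U$ be the set of columns with no heavy entry, and choose one heavy entry in every other column. The chosen entries lie in distinct rows. By renumbering the true neurons and changing their signs, we may assume that the chosen entries are diagonal and that all $B_{jj}\ge0$. The rows and the cuts are not renumbered. Define
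\[
\delta_j=1-p_{jj},\qquad o_i=\sum_{j\ne i}p_{ji},\qquad\Delta=\sum_j\delta_j=\sum_io_i,\qquad\Lambda=\Delta+\sum_io_i^2,\qquad\rho=\Delta+S .
\]
Then
\begin{equation}\label{eq:basic}
|U|\le4\Delta,\qquad\dist(B)^2\le\sum_j2(1-B_{jj})\le2\rho,\qquad\sum_io_i^2\le2\rho .
\end{equation}
The last inequality holds because $o_i=\delta_i+(B^\top B-I)_{ii}$. We may assume $\rho>0$, since otherwise $\dist(B)=0$.

Let $\theta>0$ be a parameter, chosen later, and assume $0<\gamma\le\mu=1/(64\kappa)$. Put $q_j=\sum_{i\in U\setminus\{j\}}p_{ji}^2$, and call the rows in $J=\{j:q_j\le\theta\delta_j\}$ \emph{diffuse}. Finally, let
\[
\Delta'=\sum_{j\notin J}\delta_j,\qquad t_i=\sum_{j\in J\setminus\{i\}}p_{ji},\qquad\Phi=\sum_{i\in U}t_i^2 .
\]
Throughout, $s$ is a uniformly random vector in $\{\pm1\}^d$.

\subsection{Step 1: Changing signs}

Let $\cL_1$ be the replacement test with $b'_j=D_sb_j$.

\begin{lemma}\label{lem:one}
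$\displaystyle\cL_1\Fs\le-\frac{\theta}{256\kappa^2}\Delta'-2\gamma S+4\gamma\Lambda$.
\end{lemma}

\begin{proof}
The drift $\bar M_j=D_{p_j}-M_j$ has zero diagonal. Since $P$ and $R$ involve only the diagonals of the $M_j$, the drift does not affect them. In particular $\cL_1P=0$.

We have $g_{ji}=B_{ji}(s_i-\sum_ls_lp_{jl})$, so $\E g_{ji}^2\ge p_{ji}(1-p_{ji})^2$. Columns in $U$ have no heavy entry, and therefore
\[
\cL_1R=4\sum_{i,j}a_ip_{ji}\,\E g_{ji}^2\ge\frac1{4\kappa}\sum_jq_j\ge\frac{\theta\Delta'}{4\kappa}.
\]
Finally,
\[
\cL_1S=2\sum_i\sum_{j\ne k}p_{ji}p_{ki}-2S\le2\sum_i(2o_i+o_i^2)-2S\le4\Lambda-2S.\qedhere
\]
\end{proof}

\subsection{Step 2: Moving each row to its own column}

Let $\cL_2$ be the replacement test with $b'_j=e_j$.

\begin{lemma}\label{lem:two}
$\displaystyle\cL_2\Fs\le-\frac{\Lambda}{32\kappa}+3\Delta'+288\kappa\,\Phi$.
\end{lemma}

\begin{proof}
Put $\tilde o_i=\sum_kw_{ik}p_{ki}$ and $P_i=\sum_{j\ne i,\,k\ne i}w_{jk}p_{ji}p_{ki}$. Then $P=\sum_ia_i(2p_{ii}\tilde o_i+P_i)$, and
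\[
\cL_2P=2\sum_ia_i\tilde o_i-2P=\sum_ia_i\big[(2-4p_{ii})\tilde o_i-2P_i\big].
\]
The coefficient $2-4p_{ii}$ is at most $-1$ outside $U$ and at most $2$ on $U$. By~\eqref{eq:cuts}, we have $o_i/4\le\tilde o_i\le o_i$ and $P_i\ge\max\{0,(o_i^2-o_i)/4\}$. Thus $\tilde o_i+2P_i\ge\tilde o_i+P_i/2\ge(o_i+o_i^2)/8$, which gives
\[
\cL_2P\le-\frac\Lambda{8\kappa}+3\sum_{i\in U}o_i .
\]
The velocity term of $R$ is nonnegative, so $\cL_2R\ge2\sum_j(a_jp_{jj}-\sum_ia_ip_{ji}^2)\ge-2\Delta$. Also $\cL_2S=2\Delta-2S\le2\Delta$. These two terms contribute at most $2(\mu+\gamma)\Delta\le\Lambda/(16\kappa)$ to $\cL_2\Fs$. By Cauchy--Schwarz and~\eqref{eq:basic},
\[
3\sum_{i\in U}o_i\le3\Delta'+3\sum_{i\in U}t_i\le3\Delta'+6\sqrt{\Delta\Phi}\le3\Delta'+\frac\Lambda{32\kappa}+288\kappa\,\Phi .
\]
Adding the bounds proves the lemma.
\end{proof}

\subsection{Step 3: Splitting columns along a cut}

Call a pair $(j,i)$ \emph{active} if $j\in J$, $i\in U$ and $j\ne i$. Let $\omega_{ji}=p_{ji}(1-p_{ji})$ for active pairs, and $\omega_{ji}=0$ otherwise. Write $\omega_i=(\omega_{ji})_j$ and $W_i=\sum_j\omega_{ji}$. For $i\in U$ we have $W_i\ge t_i/4$.

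Choose $A$ uniformly from the $r$ cuts, independently of $s$. Put $\beta_i=\omega_i(A)/W_i$, or $\beta_i=0$ if $W_i=0$. Let $\eta_{ji}=\mathbf 1_{j\in A}-\beta_i$ for active pairs, and $\eta_{ji}=0$ otherwise, so that $|\eta_{ji}|\le1$. The test $\cL_3$ is given by
\[
u_{ji}=B_{ji}(e_i-B_{ji}b_j),\qquad h_j=\sum_is_i\eta_{ji}u_{ji},\qquad v_j=\sum_i\eta_{ji}^2\big(p_{ji}-\tfrac12\big)u_{ji}.
\]
Each $u_{ji}$ is orthogonal to $b_j$, as required.

\begin{lemma}\label{lem:three}
$\displaystyle\cL_3(P-\mu R)\le-\frac{\Phi}{128\kappa r}+13\theta\Lambda$.
\end{lemma}

\begin{proof}
Direct expansion gives
\begin{align*}
\diag(b_ju_{ji}^\top+u_{ji}b_j^\top)&=2p_{ji}(e_i-p_j),\\
\diag(u_{ji}u_{ji}^\top-\norm{u_{ji}}^2M_j)&=p_{ji}(1-2p_{ji})(e_i-p_j).
\end{align*}
After averaging over $s$, the choice of $v_j$ makes the diagonal of $\bar M_j$ vanish. Hence $\cL_3R\ge0$ and
\begin{equation}\label{eq:L3}
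\cL_3P=4\sum_{i\in U}\sum_la_l\,\E\big[(\psi^{il})^\top w\,\psi^{il}\big],\qquad\text{where }\psi^{il}_j=\eta_{ji}p_{ji}(\mathbf 1_{l=i}-p_{jl}).
\end{equation}

\emph{Terms with $l=i$.} Suppose $W_i>0$; otherwise the term and $t_i$ are both zero. The vector $\psi=\psi^{ii}$ has entries $\eta_{ji}\omega_{ji}$, which sum to zero. By the definition of $w$,
\[
\psi^\top w\psi=\frac2r\sum_{n=1}^r\psi(A_n)\psi(A_n^c)=-\frac2r\sum_{n=1}^r\psi(A_n)^2\le-\frac2r\psi(A)^2 .
\]
Now $\psi(A)=\omega_i(A)\omega_i(A^c)/W_i$. By~\eqref{eq:cuts},
\[
\E\,\psi(A)=\frac{\omega_i^\top w\,\omega_i}{2W_i}\ge\frac{W_i^2-\norm{\omega_i}^2}{8W_i}\ge0,
\qquad\text{so}\qquad
\E\,\psi(A)^2\ge\frac{W_i^2-2\norm{\omega_i}^2}{64}.
\]
Also $\sum_i\norm{\omega_i}^2\le\sum_{j\in J}q_j\le\theta\Delta$. The terms with $l=i$ therefore contribute at most $-\Phi/(128\kappa r)+\theta\Delta/4$ to~\eqref{eq:L3}.

\emph{Terms with $l\ne i$.} Using $0\le w_{jk}\le1$, Cauchy--Schwarz and $\sum_jp_{jl}\le1+o_l$, we get
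\[
(\psi^{il})^\top w\,\psi^{il}\le\Big(\sum_{j:(j,i)\text{ active}}p_{ji}p_{jl}\Big)^2\le(1+o_l)\sum_{j:(j,i)\text{ active}}p_{jl}\,p_{ji}^2 .
\]
Active rows are diffuse, so the sum of the right side over $i$ is at most
\[
\theta(1+o_l)\sum_jp_{jl}\delta_j\le\theta(1+o_l)(\delta_l+o_l).
\]
The sum of this over $l$ is at most $3\theta\Lambda$. These terms contribute at most $12\theta\Lambda$ to~\eqref{eq:L3}.
\end{proof}

\subsection{Step 4: Bounding the size of the tests}

To compare these gains with the error in $T$, we use the following norm on tuples of matrices:
\[
\norm X_\square=\max_{\lambda\in[-1,1]^d}\Big\lVert\sum_j\lambda_jX_j\Big\rVert_F .
\]

\begin{lemma}\label{lem:size}
We have $\norm M_\square^2\le d+\rho$. For every outcome of each of the three tests,
\[
\norm H_F,\ \norm V_F,\ \norm{\dot M}_\square,\ \norm{\bar M}_\square\ \le\ C\sqrt\rho .
\]
Moreover, $\cL_3S\le C\rho$. The constant does not depend on $\theta$.
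\end{lemma}

\begin{proof}
For $\lambda\in[-1,1]^d$, expanding the square gives
\begin{equation}\label{eq:gram}
\Big\lVert\sum_j\lambda_jM_j\Big\rVert_F^2\le\norm\lambda^2+S .
\end{equation}
This proves the first claim.

Call a matrix $Y$ \emph{small} if $\norm Y_F^2=O(\rho)$ and $\norm{YY^\top}_F^2=O(\rho)$, with universal constants. These are bounds on the Schatten $2$- and $4$-norms. So smallness is preserved by sums of boundedly many terms, and by multiplication on either side by a contraction. Let $Z$ be the off-diagonal part of $B$, and let $D=B-Z$. Three kinds of matrices are small.
\begin{enumerate}
\item[(i)] The matrix $Z$. Indeed $\norm Z_F^2=\Delta$, and
\[
ZZ^\top=(BB^\top-I)+D_\delta-DZ^\top-ZD
\]
has Frobenius norm at most $\sqrt S+3\sqrt\Delta$.
\item[(ii)] The matrix $Y=Z\circ Z\circ Z$. Clearly $\norm Y_F^2\le\Delta$. The absolute values in row $i$ of $Y^\top Y$ sum to at most $\sum_{j\ne i}p_{ji}\delta_j\le o_i$. So $\norm{Y^\top Y}_F^2\le2\rho$ by~\eqref{eq:basic}.
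\item[(iii)] The matrices $D_\lambda$ and $D_\lambda B$, when $|\lambda_j|\le2\delta_j$ for all $j$. Both have Frobenius norm at most $2\sqrt\Delta$. Also $\norm{D_\lambda^2}_F\le4\sqrt\Delta$ and $\norm{D_\lambda BB^\top D_\lambda}_F\le4\sqrt\Delta+4\sqrt S$.
\end{enumerate}

We claim that $H$ and $V$ are small in each test. In the first two tests, the matrix with rows $g_j$ equals, respectively,
\[
ZD_s-D_sZ+D_\lambda B\quad\text{with }\lambda_j=\sum_l(s_j-s_l)p_{jl},\qquad\text{and}\qquad D_\delta-DZ .
\]
Both are small, and $H,V$ are obtained from them by diagonal contractions.

In the third test, $H$ and $V$ differ by matrices of kind (iii) from
\[
(\eta\circ Z)D_s\qquad\text{and}\qquad\eta\circ\eta\circ\big(Z\circ Z\circ Z-\tfrac12Z\big).
\]
If $Y$ has zero diagonal, then $\eta\circ Y=D_J(D_AY-YD_\beta)D_U$. So the map $Y\mapsto\eta\circ Y$ preserves smallness and zero diagonal, and the claim follows.

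In all three tests $\norm{h_j}\le1$, because $h_j$ is the projection onto $b_j^\perp$ of a vector of norm at most one. For $Y\in\{H,V\}$ and $\lambda\in[-1,1]^d$, we now have
\begin{gather*}
\norm{B^\top D_\lambda Y}_F^2=\inner{BB^\top,D_\lambda YY^\top D_\lambda}\le\norm Y_F^2+\sqrt S\,\norm{YY^\top}_F=O(\rho),\\
\norm{H^\top D_\lambda H}_F^2\le\norm{HH^\top}_F^2=O(\rho),\qquad
\Big\lVert\sum_j\lambda_j\norm{h_j}^2M_j\Big\rVert_F^2\le\norm H_F^2+S=O(\rho).
\end{gather*}
The last bound uses~\eqref{eq:gram}. These estimates cover every term of $\dot M$ and $\bar M$.

Finally, $S=\norm{\sum_jM_j}_F^2-d$ on $\cM$, and $\tr\bar M_j=0$. Lemma~\ref{lem:formula} gives
\[
\cL_3S=2\Big\langle B^\top B-I,\sum_j\bar M_j\Big\rangle+\E\Big\lVert\sum_j\dot M_j\Big\rVert_F^2\le C\rho.\qedhere
\]
\end{proof}

\subsection{Combining the tests}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a small universal constant $c_0$, set
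\[
\theta=\frac{c_0}{\kappa^3r},\qquad\alpha_2=\frac\theta{768\kappa^2},\qquad\alpha_3=48r\theta,\qquad\gamma=\frac{\alpha_2}{256\kappa},\qquad\cL=\cL_1+\alpha_2\cL_2+\alpha_3\cL_3 .
\]
Then $\gamma=c_1/(\kappa^6r)$ with $c_1$ universal. Add the bounds of Lemmas~\ref{lem:one}--\ref{lem:size} with these weights. The multiples of $\Delta'$ cancel, as do the multiples of $\Phi$. What remains is
\[
\cL\Fs\le-2\gamma S-4\gamma\Lambda+624\,r\theta^2\Lambda+C\alpha_3\gamma\rho .
\]
Both $r\theta^2/\gamma$ and $\alpha_3$ are $O(c_0)$. Choose $c_0$ so that $624\,r\theta^2\le\gamma\le\mu$, $C\alpha_3\le1$ and $\alpha_2,\alpha_3\le1$. Since $\rho\le\Lambda+S$, we obtain
\begin{equation}\label{eq:gain}
\cL\Fs\le-\gamma\rho .
\end{equation}

Let $E=T-\Ts$. Then $F_T-\Fs=Q(M,M)$, where
\[
Q(X,X')=\sum_{j,k}\big(w_{jk}-\mu\mathbf 1_{j=k}\big)E(X_j,X'_k).
\]
If $\chi$ is the $\pm1$ indicator of a random cut, then $w_{jk}=\frac12(1-\E\chi_j\chi_k)$. Also $\mathbf 1_{j=k}=\E s_js_k$. So $Q(X,X')$ is a combination of terms $E(\sum_j\lambda_jX_j,\sum_k\lambda_kX'_k)$ with $\lambda\in\{\pm1\}^d$, of total weight at most $1+\mu$. It follows that $|Q(X,X')|\le2\norm E\norm X_\square\norm{X'}_\square$. By Lemmas~\ref{lem:formula} and~\ref{lem:size},
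\begin{equation}\label{eq:noise}
|\cL(F_T-\Fs)|\le C\norm E\big(\sqrt{d\rho}+\rho\big).
\end{equation}

Suppose that $\lambda_{\min}(\Hess F_T(B))\ge-\tau$, and let $g=\norm{\grad F_T(B)}_F$. Lemma~\ref{lem:size} gives $\cL F_T\ge-C\tau\rho-Cg\sqrt\rho$. Together with~\eqref{eq:gain} and~\eqref{eq:noise}, this yields
\[
\gamma\rho\le C_1(\tau+\norm E)\rho+C_1\big(g+\sqrt d\,\norm E\big)\sqrt\rho
\]
for a universal $C_1$. Take $\tau=\gamma/(4C_1)$. If $\norm E\le\tau$, the first term on the right is at most $\gamma\rho/2$. Hence $\sqrt\rho\le(g+\sqrt d\,\norm E)/(2\tau)$, and~\eqref{eq:basic} proves item 3.

Taking $E=0$ and $g=0$ proves item 2. It also shows that every local minimum of $\Fs$ has the form $\Pi\Bs$. All these matrices have the same value $-\mu\sum_ia_i$, and $\cM$ is compact, so all are global minima. At one of them, use the coordinates above, in which $B=I$. Then
\[
\inner{H,\Hess\Fs(I)H}=4\sum_{j\ne k}(w_{jk}a_k+\mu a_j)H_{jk}^2+2\gamma\norm{H+H^\top}_F^2 .
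\]
Tangent vectors at $I$ have zero diagonal, so this lies between $\norm H_F^2/\kappa$ and $5\norm H_F^2$.
\end{proof}

\section{Conclusion}

An objective can keep a symmetric set of minimizers while treating the neurons differently elsewhere. For quartic objectives, doing so raises the saddle curvature and the error tolerance from $O(1/d)$ to $\Omega(1/\log d)$.

We do not know whether the logarithm is necessary, or how well invariant objectives of higher degree can do. Theorem~\ref{thm:lower} concerns adversarial errors and is not a sample lower bound. It also remains open whether, with $\widetilde O(d^3)$ samples, the local minima of $F_{\widehat T}$ are accurate in every row.

\appendix

\section{Non-Orthogonal and Undercomplete Weights}\label{app:general}

Let $2\le m\le d$. Assume that the singular values of $\Bs\in\R^{m\times d}$ lie in $[1/\kappa,\kappa]$ and that $\hat\sigma_2\ne0$. The other assumptions and the constants are as in Theorem~\ref{thm:sample}. We use the standard whitening reduction.

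Let $Y\in\R^{m\times d}$ have rows $\sqrt{a_i}\,b_i^\star$. Then
\[
\Sigma:=Y^\top Y=\frac{\E[y(xx^\top-I)]}{\sqrt2\,\hat\sigma_2}.
\]
Estimate $\Sigma$ by its empirical version $\widehat\Sigma$, centering the labels as in~\eqref{eq:That}. Let $\widehat U$ and $\widehat D$ hold the top $m$ eigenvectors and eigenvalues of $\widehat\Sigma$, and put $W=\widehat U\widehat D^{-1/2}$. Form $\widehat T$ from an independent sample, and define a tensor on $\R^m$ by
\[
T(X,X')=\kappa^{-1}\,\widehat T(WXW^\top,WX'W^\top).
\]

\begin{theorem}\label{thm:general}
Let $\eps\in(0,1)$, and let both samples have size $N\ge C(md+m^3)\log^3d/\eps^2$. Define $F_T$ and $\tau$ in dimension $m$. With probability at least $0.99$, every $B$ with $\norm{\grad F_T(B)}_F\le\eps\tau\sqrt m$ and $\lambda_{\min}(\Hess F_T(B))\ge-\tau$ satisfies
\[
\min_\Pi\norm{BW^\top\widehat\Sigma-\Pi Y}_F\le C\eps\sqrt m .
\]
\end{theorem}

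\begin{proof}
Let $\zeta=c\eps\tau$. As shown in Appendix~\ref{app:sample}, with probability $0.999$ the centered labels of a sample have sub-Gaussian norm $O(\sqrt m)$. Lemma~\ref{lem:conc} and Markov's inequality then give $\norm{\widehat\Sigma-\Sigma}\le\zeta$ with probability $0.999$. On this event $\norm W=O(1)$.

Put $G=W^\top Y^\top$. Since $W^\top\widehat\Sigma W=I$, we have $\norm{GG^\top-I}=O(\zeta)$. Hence the orthogonal polar factor $Q$ of $G$ satisfies $\norm{G-Q}=O(\zeta)$.

Conditional on $W$, the mean of $T$ is $\sum_i(\kappa a_i)^{-1}(Ge_i)^{\otimes4}$. Because $\norm{G\otimes G-Q\otimes Q}=O(\zeta)$, this is within $O(\zeta)$ of
\[
T_0=\sum_i(\kappa a_i)^{-1}(Qe_i)^{\otimes4}.
\]
The tensor $T_0$ has orthonormal components and weights in $[1/\kappa,1]$.

The restriction of $\He(x)$ to the range of $\widehat U$ is $\He(\widehat U^\top x)$. Lemma~\ref{lem:conc} in dimension $m$ therefore shows that $T$ is within $O(\zeta)$ of its mean with probability $0.999$. For small $c$ we conclude that $\norm{T-T_0}\le\eps\tau$.

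Theorem~\ref{thm:main} now gives $\norm{B-\Pi Q^\top}_F\le2\eps\sqrt m$ for some $\Pi$. Finally, $W^\top\Sigma=GY$ implies $\norm{W^\top\widehat\Sigma-QY}=O(\zeta)$. The result follows from these two bounds and $\norm Y=O(1)$.
\end{proof}

\section{Sample Complexity}\label{app:sample}

We use Theorem I of~\cite{Tro}. It states that independent centered symmetric $k\times k$ random matrices $Y_t$ satisfy
\begin{equation}\label{eq:tropp}
\E\Big\lVert\sum_tY_t\Big\rVert\le C\sqrt{\log(2k)}\,\Big\lVert\sum_t\E Y_t^2\Big\rVert^{1/2}+C\log(2k)\Big(\E\max_t\norm{Y_t}^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:conc}
Let $n\ge2$. Suppose that, in some orthonormal basis, $z\in\R^n$ has independent coordinates with mean zero, variance one and sub-Gaussian norm $O(1)$. Let $y$ have sub-Gaussian norm at most $\nu$, with arbitrary dependence on $z$. Write $\widehat\E$ for the average over $N$ independent copies. Then
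\begin{align*}
\E\norm{(\widehat\E-\E)[y\,\He(z)]}&\le C\nu n\sqrt{\log n/N}&&\text{if }N\ge n^2\log^2n,\\
\E\norm{(\widehat\E-\E)[y(zz^\top-I)]}&\le C\nu\sqrt{n\log n/N}&&\text{if }N\ge n\log^2n .
\end{align*}
\end{lemma}

\begin{proof}
As an operator on symmetric matrices,
\[
\He(z)X=(z^\top Xz-\tr X)(zz^\top-I)-2(Xzz^\top+zz^\top X)+2X .
\]
The Hanson--Wright inequality~\cite{RV} gives $\norm{z^\top Xz-\tr X}_{L^8}\le C\norm X_F$ and $\Pr[\norm z^2>C(n+t)]\le e^{-t}$. By H\"older's inequality, $\E[y^2\norm{\He(z)X}_F^2]\le C\nu^2n^2\norm X_F^2$. Centering only decreases the matrix second moment. So the first term of~\eqref{eq:tropp}, divided by $N$, is at most $C\nu n\sqrt{\log n/N}$.

Next, $\norm{\He(z)}\le C(\norm z^4+n)$. By Cauchy--Schwarz and the tail bounds for $y$ and $\norm z^2$, the second term divided by $N$ is at most
\[
C\nu\log n\,\sqrt{\log(2N)}\,(n+\log N)^2/N .
\]
For $N\ge n^2\log^2n$ this is at most a constant times the first bound.

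For $y(zz^\top-I)$, the same argument bounds the two terms by $C\nu\sqrt{n\log n/N}$ and $C\nu\log n\sqrt{\log(2N)}\,(n+\log N)/N$. The first dominates, up to a constant, when $N\ge n\log^2n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
A network with $m$ neurons and $\norm{\Bs}=O(1)$ is an $O(\sqrt m)$-Lipschitz function of $x$. By Gaussian concentration, $y-\E y$ has sub-Gaussian norm $O(\sqrt m)$. Condition on a value of $y_0$ with $|y_0-\E y|\le C\sqrt m$, an event of probability $0.999$. Then $y-y_0$ also has sub-Gaussian norm $O(\sqrt m)$.

Since $\E\,\He(x)=0$, equation~\eqref{eq:T} gives $\E\widehat T=\Ts$. Apply Lemma~\ref{lem:conc} with $n=d$ and $\nu=O(\sqrt d)$. By Markov's inequality, $\norm{\widehat T-\Ts}\le\eps\tau/2$ with probability $0.999$. Item 3 of Theorem~\ref{thm:main} completes the proof.

In the unlabeled model, $\E\,\He(x)$ is the fourth cumulant tensor of $x$, which equals $\Ts$. The same argument applies with $y=1$ and $\nu=O(1)$.
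\end{proof}

\section{Spurious Local Minima for Invariant Objectives}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The function $L$ is invariant under signed permutations of the rows. It is also invariant under signed permutations of the columns, because they fix $\Ts$. Average a polynomial representing $L$ over both groups. Only monomials of even degree in every row and every column survive. These are $1$, $p_{ji}$, $p_{ji}p_{kl}$, and $B_{ji}B_{jl}B_{ki}B_{kl}$ with $j\ne k$ and $i\ne l$. Summing over orbits and using $\sum_ip_{ji}=1$, we find that on $\cM$, up to an additive constant,
\[
L(B)=\alpha\sum_iX_{ii}^2+\beta\sum_{i\ne l}X_{il}^2-\nu\sum_{i,j}p_{ji}^2,\qquad X=B^\top B-I,
\]
for some real $\alpha,\beta,\nu$. Compare the minimum value $L(I)=-\nu d$ with three other values.
\begin{itemize}
\item At $K$ the value is $-\nu$, so $\nu\ge0$.
\item When all rows equal $e_1$, it is $\alpha d(d-1)-\nu d$, so $\alpha\ge0$.
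\item When all entries equal $d^{-1/2}$, it is $\beta d(d-1)-\nu$, so $\beta\ge-\nu/d$.
\end{itemize}

At an orthogonal $B$ we have $X=0$, and the derivative of $X$ along $H$ has norm at most $2\norm H_F$. So the first two terms of $L$ have zero gradient and Hessian at least $-8\nu/d$ there. The third term equals $-\nu-\nu\sum_{i,j}(p_{ji}-1/d)^2$. It has zero gradient at both $K$ and $I$. Its Hessian is $-8\nu/d$ times the identity at $K$, and $4\nu$ times the identity at $I$. Thus $K$ is critical, and since $d\ge8$,
\[
\lambda_{\min}(\Hess L(K))\ge-16\nu/d,\qquad\lambda_{\min}(\Hess L(I))\ge3\nu .
\]
Along an antisymmetric direction at $I$, the derivative of $X$ vanishes. Hence $\norm{\Hess L(I)}\ge4\nu$, which proves item 1.

Let $T_K$ be the sum of the fourth tensor powers of the rows of $K$, and put $T=(1-\frac8d)\Ts+\frac8dT_K$. As operators, $\Ts$ and $T_K$ are orthogonal projections, so $\norm{T-\Ts}\le8/d$. By the definition of a quartic design,
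\[
L_T(B)=\big(1-\tfrac8d\big)L(B)+\tfrac8d\,L(BK^\top).
\]
The point $K$ is critical for both summands, and the Hessian of $L_T$ there is at least $-16\nu/d+24\nu/d$. If $\nu>0$, then $K$ is a strict local minimum. If $\nu=0$, then $L(K)=L(I)$, so $K$ minimizes both summands.
\end{proof}

\end{document}
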